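# ON MAXIMAL POINTS OF COMPACT SETS FOR ARBITRARY DOMINATION SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sterna-Karwat's existence theorem for cone-maximal points is extended from convex cones to arbitrary subsets $D$ of a Hausdorff abelian topological group. The new hypothesis is strictly weaker than hers, even for convex cones. In metrizable groups it is also necessary: every nonempty compact set has a $D$-maximal point if and only if no relatively compact infinite walk with steps in $D$ clusters at its starting point. We also answer her question on necessity without metrizability. In a locally complete Hausdorff locally convex space whose dual has a pointwise bounded resolution, her condition is necessary for all convex cones exactly when the Mackey topology is metrizable.

## 1. Introduction

This paper concerns maximal points of compact sets when the ordering cone is replaced by an arbitrary set. Unless more is assumed, $Y$ is a Hausdorff abelian topological group. The main case is that of a topological linear space, always taken real and Hausdorff. For $D,B\subseteq Y$, the set of *$D$-maximal* points of $B$ is

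$$M_D(B)=\{x\in B:(x+D)\cap B=\emptyset\}.$$

The *domination set* $D$ need not be convex, conical or closed, and the relation $y-x\in D$ need not be transitive. See [18] for such sets in vector optimization. If $C$ is a convex cone and $D=C\setminus(-C)$, then $M_D(B)$ is the usual set $E_C(B)$ of points maximal up to indifference.

For nonempty compact $B$, the set $E_C(B)$ was shown to be nonempty by Hartley [11] in finite dimensions, by Corley [6] when $\overline C$ is pointed, and by Borwein [4] when $C$ is closed. Sterna-Karwat [16, Theorem 2.2] covered all three cases with the condition

(∗) if $L$ is a closed linear subspace and $\overline{C\cap L}$ is linear, then $C\cap L$ is linear.

She proved that in a metrizable space every convex cone violating (∗) admits a nonempty compact $B$ with $E_C(B)=\emptyset$ [16, Proposition 2.1], and she asked whether this holds without metrizability. For later work on convex cones, much of which relaxes the compactness of $B$, see [10, 13, 15, 17]. Quartieri [14] gives a necessary and sufficient condition for abstract relations, in which no group structure is involved.

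We remove all algebraic assumptions on the domination set. Theorem 2.1 gives existence under a condition (W) and strictly contains [16, Theorem 2.2]. Theorem 2.2 shows that in metrizable groups (W) is necessary and has a simple form. These results cannot be obtained by passing to the convex cone or the semigroup generated by $D$ (Example 2.1).

Theorem 2.3 concerns Sterna-Karwat's question. Within a class containing the complete (LF)- and (DF)-spaces and the weak* duals of Banach spaces, it identifies the spaces in which (∗) is necessary. We do not obtain a necessary and sufficient condition on $D$ valid in every non-metrizable space.

## 2. Results

A *$D$-walk* is a finite or infinite sequence $x_0,x_1,\dots$ whose steps $x_{n+1}-x_n$ belong to $D$. An infinite walk is *returning* if its range is relatively compact and $x_0$ is a cluster point of the sequence. A real function $u$ on $K\subseteq Y$ is *increasing* if $u(x)\le u(y)$ whenever $x,y\in K$ and $y-x\in D$.

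A *pseudonorm* is a symmetric subadditive function $\rho:Y\to[0,\infty)$ with $\rho(0)=0$. By the Birkhoff–Kakutani theorem, every neighbourhood of $0$ contains $\{\rho<1\}$ for some continuous pseudonorm $\rho$. If $Y$ is metrizable, one pseudonorm defines its topology.

Call a nonempty set $Q$ *recurrent* if there is a compact set $Z\supseteq Q$ with the following property. For each $q\in Q$ and each continuous pseudonorm $\rho$, some infinite $Q$-walk satisfies

$$x_0=0,\qquad x_1=q,\qquad \operatorname{dist}_\rho(x_n,Z)\to0,\qquad \liminf_{n\to\infty}\rho(x_n)=0. \tag{1}$$

Our hypothesis is:

(W) $D$ has no recurrent subset.

**REMARK 2.1.** A recurrent subset $Q$ of a topological linear space generates a convex cone whose closure is linear. If a convex cone $C$ satisfies (∗), then $C\setminus(-C)$ satisfies (W).

PROOF. In (1), $x_n-q$ is a sum of elements of $Q$ for $n\ge2$. Since $\rho$ is arbitrary, $-q$ belongs to the closed convex cone $L$ generated by $Q$. Thus $L$ is linear. If $Q\subseteq C\setminus(-C)$, then $\overline{C\cap L}=L$. Condition (∗) now makes $C\cap L$ linear, so $Q\subseteq -C$, a contradiction. ■

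The first example uses a familiar obstruction to rearranging vectors in high dimensions; compare [2].

**EXAMPLE 2.1.** Let $n_k=2^{8^k}$ for $k\geq1$, and let $Y$ be the Hilbert sum of the spaces $\mathbf R^{n_k}$. With $\mathbf 1=(1,\dots,1)$, put

$$F_k=\{n_k^{-1/4}(e_i-n_k^{-1}\mathbf 1):1\le i\le n_k\}\subseteq\mathbf R^{n_k},\qquad D=\prod_kF_k .$$

The set $D$ is compact. In a sum of $n_k/2$ elements of $D$, all coordinates of the $k$-th block lie in $n_k^{-1/4}(\mathbf Z+\frac12)$, so the sum has norm at least $n_k^{1/4}/2$. Hence every infinite $D$-walk is unbounded, and (W) holds.

Given $d\in D$, choose $n_k$ elements of $D$, starting with $d$, so that for each $j\le k$ all members of $F_j$ occur equally often in the $j$-th block. Their sum has norm at most $n_k\sum_{j>k}n_j^{-1/4}\le2/n_k$. Therefore the semigroup $S$ generated by $D$ has a group as its closure. We can then choose $s_1,s_2,\ldots\in S$ successively so that $\sum s_n=0$. The partial sums, together with $0$, form a compact set with no $S$-maximal point.

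The convex cone generated by $D$ also has linear closure. It is pointed, because a positive combination of $m$ elements of $D$ has a negative coordinate in every block with $n_k>m$. So this cone violates (∗). ■

The second example shows that (W) is strictly weaker than (∗) for convex cones. The cone itself is classical [12].

**EXAMPLE 2.2.** Let $Y$ be a topological linear space with proper linear subspaces $Y_1\subseteq Y_2\subseteq\cdots$ such that each compact set lies in one of them. The space of test functions is an instance. Passing to a subsequence, choose $e_n\in Y_{n+1}\setminus Y_n$. Let $C$ consist of $0$ and the finite combinations of the $e_n$ whose last nonzero coefficient is positive.

This convex cone is pointed. It is dense in its span, since $x+te_n\in C$ for $t>0$ and $x\in\operatorname{span}\{e_1,\dots,e_{n-1}\}$. Thus (∗) fails.

A recurrent $Q\subseteq C\setminus\{0\}$ would lie in some $C\cap Y_n$, which has finite-dimensional span. A finite-dimensional convex cone with linear closure is linear. By Remark 2.1, the convex cone generated by $Q$ would be a nonzero subspace contained in $C$. This is impossible, so $C\setminus\{0\}$ satisfies (W). ■

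We need two lemmas. The first is a standard minimality argument.

**LEMMA 2.1.** *If $B$ is nonempty and compact and $M_D(B)=\emptyset$, then there is a compact $K\subseteq B$ such that $D\cap(K-K)\ne\emptyset$ and every continuous increasing function on $K$ is constant.*

PROOF. By compactness and Zorn's lemma, there is a minimal nonempty closed set $K\subseteq B$ with $(K+D)\cap B\subseteq K$. Its points are not maximal in $B$, so $D\cap(K-K)\neq\emptyset$. If $u$ is continuous and increasing on $K$, its set $K'$ of maximizers is nonempty and closed, and $(K'+D)\cap B\subseteq K'$. Hence $K'=K$. ■

Let $\rho$ be a pseudonorm and let $0\in K\subseteq Y$. On the subgroup $H$ generated by $K$ define, in the manner of Graev [9],

$$\|h\|=\inf\Big\{\sum_{i=1}^r\rho(a_i-b_i):\ h=\sum_{i=1}^r(a_i-b_i),\ a_i,b_i\in K\Big\}.$$

This is a pseudonorm on $H$, and

$$\rho(h)\le\|h\|\quad(h\in H),\qquad \|a-b\|=\rho(a-b)\quad(a,b\in K). \tag{2}$$

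Put $K_\varepsilon=\{h\in H:\|h-x\|<\varepsilon\text{ for some }x\in K\}$.

The next lemma is the main tool. Its first step uses Easton's strong chains [7] and the barrier functions of Fathi and Pageault [8], developed for relations in [1]. Its second step uses translation invariance to cancel the errors that such chains leave.

**LEMMA 2.2.** *Suppose that $Q=D\cap(K-K)$ is nonempty and that every increasing function on $K$ which is $1$-Lipschitz for $\rho$ is constant. Let $\varepsilon,\delta>0$ and $w\in K_\varepsilon$. Then there is a finite $Q$-walk with at least one step which starts at $w$, stays in $K_\varepsilon$, and ends at a point $h$ with $\|h\|<\delta$.*

PROOF. I. We first show that for $x,y\in K$ and $\eta>0$ there is a $Q$-walk in $K_\eta$, with at least one step, from $x$ to a point $y+h$ with $\|h\|<\eta$.

Put $\gamma(v)=0$ for $v\in D$ and $\gamma(v)=\rho(v)$ otherwise. The cost of a chain $x=z_0,\dots,z_m=y$ in $K$ is $\sum_j\gamma(z_j-z_{j-1})$. Let $c(x,y)$ be the infimum of these costs. Then

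$$c(x,x)=0,\qquad c(x,y')\le c(x,y)+\gamma(y'-y).$$

Thus $-c(x,\cdot)$ is increasing and $1$-Lipschitz, and so $c$ vanishes identically.

Take $a,b\in K$ with $b-a\in D$. Joining $x$ to $a$ and $b$ to $y$, we obtain a chain $(z_j)$ from $x$ to $y$ of cost less than $\eta$ with at least one difference in $D$. Let $w_i$ be $x$ plus the sum of those differences $z_j-z_{j-1}$, $j\le i$, which belong to $D$. Then $z_i-w_i$ is the sum of the other differences with $j\le i$, so $\|w_i-z_i\|<\eta$. Omitting the indices $i\geq1$ with $z_i-z_{i-1}\notin D$ turns $(w_i)$ into the required walk.

II. Write

$$w=a_0+\sum_{i=1}^r(a_i-b_i),\qquad a_i,b_i\in K,\qquad \sigma=\sum_{i=1}^r\rho(a_i-b_i)<\varepsilon .$$

Put $b_{r+1}=0$ and choose $\eta>0$ with $(r+1)\eta<\min\{\delta,\varepsilon-\sigma\}$. For $0\le i\le r$, Step I gives a walk $W_i$ in $K_\eta$ from $a_i$ to $b_{i+1}+h_i$, where $\|h_i\|<\eta$. Translate $W_i$ by

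$$t_i=\sum_{i<j\le r}(a_j-b_j)+\sum_{0\le j<i}h_j .$$

We have $a_0+t_0=w$ and $b_{i+1}+h_i+t_i=a_{i+1}+t_{i+1}$ for $i<r$. The translated walks therefore join into one $Q$-walk starting at $w$. It stays in $K_\varepsilon$, because $\|t_i\|\le\sigma+r\eta$. It ends at $h=h_0+\dots+h_r$, and $\|h\|<\delta$. ■

**THEOREM 2.1.** *Let $D$ be any subset of a Hausdorff abelian topological group. If $D$ satisfies (W), then $M_D(B)\ne\emptyset$ for every nonempty compact set $B$.*

PROOF. Suppose that $M_D(B)=\emptyset$, and take $K$ from Lemma 2.1. Put $Z=K-K$ and $Q=D\cap Z$. We show that $Q$ is recurrent.

Let $\rho$ be a continuous pseudonorm and let $q=b-a\in Q$, with $a,b\in K$. Replacing $K$ by $K-a$ changes neither $Z$ nor $Q$, and continuous increasing functions on it are still constant. We may therefore assume that $0,q\in K\subseteq Z$.

Begin with the walk $0,q$. Extend it by applying Lemma 2.2 successively with $\varepsilon=1/n$ and $\delta=1/(n+1)$, for $n=1,2,\dots$. The $n$-th extension lies in $K_{1/n}$ and ends at a point $h$ with $\|h\|<1/(n+1)$. This point belongs to $K_{1/(n+1)}$, so the process continues. By (2), the resulting infinite walk satisfies (1). This contradicts (W). ■

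We turn to the converse. For a transitive relation in a metrizable group, a returning walk can be thinned to a convergent one, and this gives a compact set without maximal points, as in [16]. In general the closure of a returning walk may contain maximal points, and a larger compact set has to be built.

**THEOREM 2.2.** *Let $Y$ be a metrizable abelian topological group, with topology defined by the pseudonorm $\rho$. For any $D\subseteq Y$ the following are equivalent:*

(a) *$M_D(B)\neq\emptyset$ for every nonempty compact $B$;*

(b) *$D$ satisfies (W);*

(c) *there is no returning $D$-walk;*

(d) *every compact $K$ with $D\cap(K-K)\ne\emptyset$ carries a nonconstant increasing $1$-Lipschitz function.*

PROOF. (d)⇒(c). Let $K$ be the closure of a returning walk $(x_n)$. Then $K$ is compact and $x_1-x_0\in D\cap(K-K)$. If $u$ is continuous and increasing on $K$, the nondecreasing sequence $u(x_n)$ clusters at $u(x_0)$. It is therefore constant, and so is $u$. This contradicts (d).

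(c)⇒(b). If a walk satisfies (1) for the given $\rho$, the union of its range with $Z$ is compact. Hence the walk is returning.

(b)⇒(a) is Theorem 2.1.

(a)⇒(d). Suppose that (d) fails for $K$. After a translation $0\in K$, and Lemma 2.2 applies. We work in the metric group $(H,\|\cdot\|)$. There $K$ is compact by (2), and the sets $K_\varepsilon$ are open.

Starting from $A_1=K$, we construct compact sets $A_n,T_n\subseteq H$ such that

$$A_n\subseteq T_n\subseteq K_{1/n},\qquad (x+D)\cap(T_n\cup A_{n+1})\ne\emptyset\quad(x\in T_n). \tag{3}$$

Let a compact $A_n\subseteq K_{1/n}$ be given. For each $w\in A_n$, Lemma 2.2 provides a $D$-walk $w+s_0,\dots,w+s_m$ in $K_{1/n}$, with $s_0=0$ and $m\ge1$, which ends in $K_{1/(n+1)}$. By openness, $w$ has a closed neighbourhood $N$ in $A_n$ such that

$$N+s_i\subseteq K_{1/n}\quad(0\le i<m),\qquad N+s_m\subseteq K_{1/(n+1)} .$$

Cover $A_n$ by finitely many such neighbourhoods $N_j$, with corresponding sequences $s^j_0,\dots,s^j_{m_j}$. Set

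$$T_n=\bigcup_j\bigcup_{0\le i<m_j}(N_j+s^j_i),\qquad A_{n+1}=\bigcup_j(N_j+s^j_{m_j}).$$

These sets are compact, (3) holds, and $A_{n+1}\subseteq K_{1/(n+1)}$.

Let $B=\bigcup_nT_n$. It contains $K$, and $M_D(B)=\emptyset$ by (3). In any cover of $B$ by open subsets of $H$, finitely many members cover $K$, and hence cover some $K_{1/n}$. The rest of $B$ lies in the compact set $T_1\cup\dots\cup T_n$. Thus $B$ is compact in $H$, and by (2) also in $Y$. This contradicts (a). ■

**REMARK 2.2.** Translation invariance is essential. Fix an irrational $\theta$ and consider the relation on $\mathbf R/\mathbf Z$ consisting only of the pairs $(n\theta,(n+1)\theta)$, $n\ge0$. This orbit clusters at its starting point. Yet every nonempty closed set has a maximal point, since otherwise it would lie in the orbit and contain a dense tail of it.

Now let $Y$ be locally convex, with dual $Y'$. Say that *(∗) is necessary in $Y$* if it holds for every convex cone $C$ such that $E_C(B)\neq\emptyset$ for all nonempty compact $B$. The next proof uses the cones and the maximality argument of Bishop and Phelps [3].

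**LEMMA 2.3.** *Suppose that (∗) is necessary in the locally convex space $Y$. Then every nonempty $A\subseteq Y'$ which is uniformly bounded on each compact subset of $Y$ is relatively $\sigma(Y',Y)$-compact.*

PROOF. The seminorm $p(y)=\sup_{g\in A}|g(y)|$ is lower semicontinuous and bounded on compact sets. Let $N$ be the dual of $(Y,p)$, with its dual norm $\|\cdot\|_N$. The unit ball of $N$ contains $A$ and is compact for pointwise convergence. It is therefore enough to prove that $N\subseteq Y'$. Suppose that $f\in N\setminus Y'$, and let $\delta$ be the distance in $N$ from $f$ to $N\cap Y'$.

I. Suppose $\delta=0$. On each compact set, $f$ is a uniform limit of continuous functions. Hence it attains a maximum on every nonempty compact $B$, and a maximizer belongs to $E_C(B)$ for $C=\{f\ge0\}$. But $C$ is not linear and contains the dense hyperplane $\ker f$. So (∗) fails, contrary to the hypothesis.

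II. Suppose $\delta>0$. Fix $0<\varepsilon<\delta$ and consider the convex cone

$$C=\{y:f(y)\ge\varepsilon p(y)\}.$$

Since $\|f\|_N>\varepsilon$, some $y$ satisfies $f(y)>\varepsilon p(y)$. Every such $y$ lies in the algebraic interior of $C$ and outside $-C$. In particular, $C$ is not linear.

If $C$ were not dense, some nonzero $g\in Y'$ would be nonnegative on $C$, and hence positive on its algebraic interior. Then $f\le\varepsilon p$ on $\ker g$. The Hahn–Banach theorem gives a linear functional $h$ with $|h|\le\varepsilon p$ which agrees with $f$ on $\ker g$. Now $f-h$ is a multiple of $g$, so it belongs to $N\cap Y'$. This gives $\delta\le\varepsilon$, which is false. Thus $C$ is dense and violates (∗).

Let $B$ be nonempty and compact, and let $\Gamma\subseteq B$ be a nonempty chain for the preorder defined by $C$. Put $s=\sup_\Gamma f<\infty$. Regard $\Gamma$ as an increasing net, and take a cluster point $z\in B$. Lower semicontinuity of $p$ gives

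$$\varepsilon p(z-x)\le s-f(x)\qquad(x\in\Gamma).$$

Since $|f(z)-f(x)|\le\|f\|_N\,p(z-x)$, it follows that $f(z)=s$. Hence $z-x\in C$ for every $x\in\Gamma$. By Zorn's lemma $E_C(B)\ne\emptyset$, again contrary to the hypothesis. ■

Recall that $Y$ is *locally complete* if every closed bounded absolutely convex set spans a Banach space under its gauge. Sequential completeness suffices. By the uniform boundedness principle, pointwise bounded subsets of $Y'$ are then uniformly bounded on bounded subsets of $Y$.

A *pointwise bounded resolution* of $Y'$ is a cover by pointwise bounded sets $A_\alpha$, $\alpha\in\mathbf N^{\mathbf N}$, such that $A_\alpha\subseteq A_\beta$ whenever $\alpha\le\beta$ coordinatewise. One exists in each of the following cases.

(i) $Y$ is a union of bounded sets $B_1,B_2,\dots$, as are (DF)-spaces and weak* duals of Fréchet spaces. Take $A_\alpha=\{g\in Y':|g|\le\alpha(n)\text{ on }B_n\text{ for all }n\}$.

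(ii) $Y$ is the inductive limit of an increasing sequence of metrizable locally convex spaces, the $n$-th having a decreasing local base $(U^n_k)_k$. Take $A_\alpha=\{g\in Y':|g|\le1\text{ on }U^n_{\alpha(n)}\text{ for all }n\}$.

Our use of resolutions follows the metrizability arguments of Cascales, Kąkol and Saxon [5].

**THEOREM 2.3.** *Let $Y$ be a locally complete Hausdorff locally convex space whose dual has a pointwise bounded resolution. Then (∗) is necessary in $Y$ if and only if the Mackey topology $\mu(Y,Y')$ is metrizable.*

PROOF. Suppose that $\mu(Y,Y')$ is metrizable and that $C$ violates (∗). Convex sets have the same closures in all compatible topologies, so (∗) also fails for $\mu(Y,Y')$. By [16, Proposition 2.1], there is a nonempty Mackey compact set $B$ with $E_C(B)=\emptyset$. This set is compact in $Y$.

Conversely, suppose that (∗) is necessary. For a finite sequence $s$ of positive integers, let $A_s$ be the union of the $A_\beta$ for which $\beta$ begins with $s$. Let $Y_s$ be the linear subspace of points at which $A_s$ is bounded.

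Fix $\alpha$ and write $\alpha|k$ for its first $k$ terms. The subspaces $Y_{\alpha|k}$ increase with $k$. We claim that each compact set $B$ lies in one of them. Otherwise there are $\beta_k$ and $g_k\in A_{\beta_k}$ with

$$\beta_k|k=\alpha|k,\qquad \sup_B|g_k|>k .$$

The coordinatewise supremum $\beta$ of the $\beta_k$ is finite, and $A_\beta$ contains every $g_k$. This is impossible by local completeness, and the claim follows.

If all the $Y_{\alpha|k}$ were proper, Example 2.2 and Theorem 2.1 would show that (∗) is not necessary. So every $A_\alpha$ lies in a pointwise bounded $A_s$. There are only countably many $s$. Hence $Y'$ is the union of an increasing sequence of pointwise bounded absolutely convex sets $P_n$.

By local completeness and Lemma 2.3, each $P_n$ is relatively $\sigma(Y',Y)$-compact. The topology of uniform convergence on the $P_n$ is metrizable, and by the Mackey–Arens theorem its dual is $Y'$. Every metrizable locally convex space carries its Mackey topology, so this topology is $\mu(Y,Y')$. ■

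**COROLLARY 2.1.** *Condition (∗) is necessary in a locally complete (LF)-space if and only if the space is metrizable. It is necessary in the weak\* dual of a Banach space $X$ if and only if $X$ is reflexive.*

PROOF. Apply Theorem 2.3. An (LF)-space is bornological and so carries its Mackey topology. If $X$ is reflexive, $\mu(X^*,X)$ is the norm topology. If $\mu(X^*,X)$ is metrizable, it is bornological. Its bounded sets are norm bounded, so every element of $X^{**}$ is continuous for it and belongs to $X$. ■

In some of the spaces where (∗) is not necessary, the walk criterion remains exact.

**COROLLARY 2.2.** *Suppose that every compact subset of $Y$ is a compact subset of some subgroup equipped with a finer metrizable group topology. Then (a) and (c) of Theorem 2.2 are equivalent for every $D\subseteq Y$. This applies to strict inductive limits of sequences of Fréchet spaces, such as the space of test functions.*

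PROOF. On a set which is compact in such a subgroup $G$, the two topologies coincide. For $B\subseteq G$ we also have $M_D(B)=M_{D\cap G}(B)$. If (a) fails, choose $G$ for a nonempty compact set without maximal points. If (c) fails, choose $G$ for the closure of a returning walk. In either case, Theorem 2.2 applied to $D\cap G$ shows that the other condition fails as well. ■

## REFERENCES

1. E. Akin and J. Wiseman, *Chain recurrence for general spaces*, arXiv:1707.09601.

2. W. Banaszczyk, *Rearrangement of series in nonnuclear spaces*, Studia Math. **107** (1993), 213–222.

3. E. Bishop and R. R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math. **7** (1963), 27–35.

4. J. M. Borwein, *On the existence of Pareto efficient points*, Math. Oper. Res. **8** (1983), 64–73.

5. B. Cascales, J. Kąkol and S. A. Saxon, *Metrizability vs. Fréchet–Urysohn property*, Proc. Amer. Math. Soc. **131** (2003), 3623–3631.

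6. H. W. Corley, *An existence result for maximizations with respect to cones*, J. Optim. Theory Appl. **31** (1980), 277–281.

7. R. Easton, *Chain transitivity and the domain of influence of an invariant set*, Lecture Notes in Math. **668**, Springer, 1978, pp. 95–102.

8. A. Fathi and P. Pageault, *Aubry–Mather theory for homeomorphisms*, Ergodic Theory Dynam. Systems **35** (2015), 1187–1207.

9. M. I. Graev, *Free topological groups*, Izv. Akad. Nauk SSSR Ser. Mat. **12** (1948), 279–324.

10. T. X. D. Ha, *On the existence of efficient points in locally convex spaces*, J. Global Optim. **4** (1994), 265–278.

11. R. Hartley, *On cone-efficiency, cone-convexity and cone-compactness*, SIAM J. Appl. Math. **34** (1978), 211–222.

12. V. L. Klee, *Convex sets in linear spaces*, Duke Math. J. **18** (1951), 443–466.

13. D. T. Luc, *An existence theorem in vector optimization*, Math. Oper. Res. **14** (1989), 693–699.

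14. F. Quartieri, *Existence of maximals via right traces*, MPRA Paper 107189, 2021.

15. Y. Sonntag and C. Zălinescu, *Comparison of existence results for efficient points*, J. Optim. Theory Appl. **105** (2000), 161–188.

16. A. Sterna-Karwat, *On existence of cone-maximal points in real topological linear spaces*, Israel J. Math. **54** (1986), 33–41.

17. A. Sterna-Karwat, *A note on convex cones in topological vector spaces*, Bull. Austral. Math. Soc. **35** (1987), 97–109.

18. P. Weidner, *Scalarization in vector optimization by functions with uniform sublevel sets*, arXiv:1606.08611.
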